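# Little, but not no, paired data: a sharp statistical query threshold for noisy channels on random languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much paired data is needed before unpaired data can be used efficiently, in a random model of text and speech. The language consists of $e^{hT}$ random sentences over $n$ Zipf-distributed words, with $T$ between a large multiple of $\log n$ and $n^{o(1)}$. Each word has an unknown, random, noisy pronunciation carrying $I>h$ nats. For a time-synchronous decoder, polynomially many unpaired utterances determine the channel up to vanishing error. Yet for $s<h/I$, a statistical query learner with $n^s$ pairs and $\exp(n^s)$ queries, answered to the accuracy of $e^{cT}$ unpaired utterances for some $c>0$, does asymptotically no better than supervised learning. For $s>h/I$, the same number $n^s$ of pairs and one round of back-translation drive the error to zero. Behind this threshold is a law valid for any known alignment process that leaves the first word audible, and for corpora no larger than the language. Up to factors $e^{\varepsilon T}$, unpaired data helps such learners exactly when there is enough of it for the supervised model to back-translate one utterance correctly.

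## 1 INTRODUCTION

Speech recognition, translation and decipherment all ask how two sequences are related, often when separate samples of each are plentiful and matched samples are rare. We use the vocabulary of text and speech throughout.

Mariooryad et al. (2022) approach this problem with a prior over text and a time-local decoder, trained on unpaired speech by sampling transcripts from an approximate posterior. In their grapheme and phoneme experiments, five minutes of paired data made a large unpaired corpus useful, while with two minutes training never escaped poor local optima. They suggest that better initialization or optimization might remove the need for pairs. Their theory, like most later theory, asks whether the marginals determine the joint distribution. It leaves open what the pairs are for when the marginals already do.

We answer this question for random languages of the kind used in Shannon's analysis of ciphers. There the pairs replace computation, and the number needed has a sharp exponent. Suppose the language has entropy $h$ per word and a pronunciation carries information $I$. Under Zipf's law, $n^s$ pairs teach the words that make up a fraction $s$ of running text. With a time-synchronous decoder, the known words then single out a transcript once $sI>h$. Our main work is to show that below this point no statistical query method gains anything from the unpaired data, unless it uses an exponentially large corpus or a search as costly as guessing the missing pronunciations.

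The contributions of this paper, all for the model of §2, are the following.

- Matching upper and lower bounds on the trade-off between paired data, unpaired data and number of statistical queries, in §3.
- An estimator attaining the bounds even when almost every back-translation is wrong, in §2.3.
- The threshold $n^{h/I}$ and the whole phase boundary for time-synchronous decoders, in §3.1.
- The same threshold for learners that hold the raw corpus and reach the language through an exact sampler, in §3.2.

## 2 MODEL

In this section we specify the data, the learner's access to it, and our estimator. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

Word $a\in\{1,\dots,n\}$ has frequency $\mu_a=1/(aH_n)$, where $H_n$ is the harmonic number. A sentence is $x=(x_0,\dots,x_T)$, and $\mathbb E_x$ averages over sentences with independent words of law $\mu$. Fix $h>0$. The *language* is a list of $M=\lceil e^{hT}\rceil$ independent such sentences $x^1,\dots,x^M$, and the prior is uniform on the list. We assume
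$$C_0\log n\le T\le n^{o(1)},\tag{1}$$
where $C_0$ is sufficiently large in terms of the fixed quantities in each statement.

Fix a set of $m$ possible pronunciations. A *table* assigns each word a probability vector on this set. The true table $\theta$ is independent of the language and has independent rows $\theta_a$ of a fixed law $\pi$. We assume that all entries of $R\sim\pi$ are at least some $\eta>0$, and put $q=\mathbb ER$ and $V=\mathbb E\|R-q\|^2$. We assume $V>0$.

To speak $x$, draw $u_t\sim\theta_{x_t}$ independently and output
$$y=(u_0,z),\qquad z\sim\Gamma(\cdot\mid u_1,\dots,u_T).$$
The *alignment kernel* $\Gamma$ is an arbitrary Markov kernel into a finite set, and may depend on $n$. It can erase boundaries, stretch, delete or reorder. We require only that the first word be heard separately. The decoder is *time-synchronous* if $\Gamma$ is the identity.

We write $p_B(y\mid x)$ for the decoder with table $B$, and $p_B(y)=M^{-1}\sum_jp_B(y\mid x^j)$ for its marginal. Outputs that are impossible under every input are discarded. The learner knows $\pi$, $\Gamma$ and, except in §3.2, the language. It receives independent pairs $(x,y)$ and outputs a table $\hat\theta$, with loss
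$$\ell(\hat\theta)=\sum_a\mu_a\|\hat\theta_a-\theta_a\|^2 .$$
With $n^s$ pairs alone, the best achievable loss is $(1-s)V+o(1)$ (Lemmas 3 and 4).

### 2.1 Access to unpaired data

A *query* is a function $\varphi(y)\in[-1,1]$. An answer is *valid at corpus size $N$* if it differs from the mean of $\varphi$ under $p_\theta(y)$ by at most
$$\sqrt{\operatorname{Var}(\varphi)/N}+1/N.\tag{2}$$
This is the statistical query model of Kearns (1998), with a variance-sensitive tolerance as in Feldman et al. (2017). By Bernstein's inequality, $O(N\log(kn))$ utterances answer any $k$ fixed queries w.h.p.

Queries may be adaptive, and may depend arbitrarily on the language and the pairs. An EM update or a bounded gradient of the unpaired likelihood costs one query per parameter. So does a bounded wake-phase gradient of Mariooryad et al., whatever the encoder or sampling temperature.

### 2.2 Back-translation accuracy

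*Back-translation* with table $B$ assigns to $z$ the transcript $x^j$ with probability
$$w_j(z)=\frac{p_B(z\mid x^j)}{\sum_lp_B(z\mid x^l)}.\tag{3}$$

To describe its accuracy when a fraction $s$ of running text is known, draw $R_1,\dots,R_T$ independently. Each is a sample from $\pi$ with probability $s$, and equals $q$ otherwise. Draw $u_t\sim R_t$ and $z\sim\Gamma(\cdot\mid u)$. Define
$$L=\frac{\Pr(z\mid R_1,\dots,R_T)}{\Pr(z)},\qquad\rho(s)=\mathbb E\min(1,L/M).\tag{4}$$
By Lemmas 1 and 2, $\rho(s)$ is within a factor $e^{o(T)}$ of the probability that back-translation is exactly right, when the $n^s$ most frequent rows are known and the others are set to $q$.

### 2.3 Training summary

The estimator starts from one or more *candidate* tables, which guess the rows of the frequent words and equal $q$ elsewhere (§A). Paired data supplies a single candidate. Without pairs we enumerate them all.

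1. Query $1[u_0=u]$ for each $u$. Clip the answers to $[0,1]$ to obtain $\hat b(u)$.
2. For each candidate $B$, word $a$ and pronunciation $u$, query
$$f_a(z)\big(1[u_0=u]-\hat b(u)\big),\qquad f_a(z)=\sum_jw_j(z)\big(1[x_0^j=a]-\mu_a\big).\tag{5}$$
Divide the answer by $\mu_a$ to obtain $\hat\Delta^B_a(u)$. Also query $\sum_jw_j(z)^2$ to obtain $\hat\chi_B$.
3. Select the candidate maximizing $\|\hat\Delta^B\|/\sqrt{\hat\chi_B+2/N}$, with the Frobenius norm. Output the rows $\hat b+\sqrt{nV}\,\hat\Delta^B_a/\|\hat\Delta^B\|$, projected onto the simplex.

Step 2 back-translates an utterance without hearing its first word, then correlates the predicted first word with the withheld sound. Wrong transcripts contribute mean-zero noise, so a very small fraction of correct ones suffices.

## 3 LEARNABILITY

In this section we state the results. Proofs are in the appendices.

**Theorem 1.** *Fix $s\in(0,1)$ and $\varepsilon>0$. Assume (1) and $1\le N\le M$, and let $\Gamma$ be arbitrary.*

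*(a) Suppose $N\rho(s)\le e^{-\varepsilon T}$, and fix $s_0\in[0,s]$. For every learner with at most $n^{s_0}$ pairs and at most $\exp(n^s)$ queries, there are valid answers under which w.h.p.*
$$\ell(\hat\theta)\ge(1-s_0)V-o(1).$$

*(b) Suppose $N\rho(s)\ge e^{\varepsilon T}$. With $\lfloor n^s\rfloor$ pairs and $O(n)$ queries, the estimator of §2.3 achieves $\max_a\|\hat\theta_a-\theta_a\|=o(1)$ w.h.p., for all valid answers. It achieves the same with no pairs and at most $\exp(n^s)$ queries.*

The transition is all or nothing. Below it the loss is that of supervised learning, and above it every word is learned. Pairs and search are also interchangeable: $n^s$ pairs unlock the same corpora as $\exp(n^s)$ queries. When $T=O(\log n)$ and the entries of $\Gamma$ are efficiently computable, the estimator with pairs runs in polynomial time. Part (a) remains true if $u_0$ is withheld, so the audible first word matters only for (b).

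For (a), we compare $p_\theta$ with the speech produced by independent words, whose law depends on $\theta$ only through its average row. The two laws can be far apart, and a query that knows $\theta$ can tell them apart. We show that for almost every language, each fixed query does so for only an exponentially small fraction of tables. The difficulty is that queries are chosen after seeing the language. We handle them all at once through a single tensor whose order is a power of $n$.

### 3.1 A worked example: the time-synchronous decoder

When $\Gamma$ is the identity, $\rho(s)$ has an explicit exponent. With $R\sim\pi$, put
$$I=\mathbb E\,\mathrm{KL}(R\,\|\,q),\qquad G(\lambda)=\mathbb E\sum_uR(u)^{1+\lambda}q(u)^{-\lambda}.$$

**Theorem 2.** *Let the decoder be time-synchronous and $h<I$. Fix $s\in(0,1)$ and assume (1).*

*(a) If $s<h/I$, there is $c>0$, independent of $C_0$, such that the conclusion of Theorem 1(a) holds for all $N\le e^{cT}$.*

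*(b) If $s>h/I$, then $\lfloor n^s\rfloor$ pairs and one round of back-translation on $\lceil n\log n\rceil$ unpaired utterances give loss $o(1)$ w.h.p. With no pairs, $\exp(n^s)$ queries at $N=n^{11}$ give loss $o(1)$ w.h.p., and $O(n^{12})$ unpaired utterances suffice to answer them.*

*(c) Fix $0<\nu<h$, let $N=\lceil e^{\nu T}\rceil$, and put*
$$\sigma(\nu)=\sup_{0<\lambda\le1}\frac{e^{\lambda h-\nu}-1}{G(\lambda)-1}.$$
*The conclusion of Theorem 1(a) holds if $s<\sigma(\nu)$, and that of Theorem 1(b) holds if $s>\sigma(\nu)$.*

For example, take $h/I=1/4$ and a corpus of any fixed polynomial size $N\ge n^{11}$, with $T$ a large enough multiple of $\log n$. The unpaired marginal determines $\theta$ up to vanishing error. With $n^{0.26}$ pairs we learn it in polynomial time. With $n^{0.24}$ pairs, even $\exp(n^{0.24})$ queries can leave loss $0.76V$.

### 3.2 Learners that hold the raw corpus

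Statistical queries do not describe methods that inspect individual utterances. We therefore also consider a learner with $N$ raw unpaired utterances and unlimited computation, which reaches the language through an *exact sampler*. In one call it submits any positive function $g$ on sentences and receives $x^j$ with probability proportional to $g(x^j)$. A constant $g$ gives a text sample. A power of $p_B(y\mid\cdot)$ gives a perfect encoder at any temperature.

**Theorem 3.** *Fix $s\in(0,1)$, $s_0\in[0,s]$ and $\varepsilon>0$. Assume (1), and let $\Gamma$ be arbitrary. If such a learner has at most $n^{s_0}$ pairs, makes at most $J\ge1$ calls, and $N^2J\rho(s)\le e^{-\varepsilon T}$, then $\ell(\hat\theta)\ge(1-s_0)V-o(1)$ w.h.p.*

For a time-synchronous decoder and $s<h/I$, this allows $N$ and $J$ to be exponential in $T$. For $s>h/I$, Theorem 2(b) needs only $\lceil n\log n\rceil$ calls. The threshold is therefore again $n^{h/I}$.

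## 4 RELATED WORK

One line of work studies identifiability and sample size. Mariooryad et al. (2022) prove identifiability for substitution ciphers and binary memoryless channels under conditions on a Markov prior. Wang et al. (2023) analyze adversarial unsupervised speech recognition. Yang et al. (2026) bound recognition error when the positional unigram matrix has full column rank, which requires sentences at least as long as the vocabulary. Shrestha et al. (2026) use one aligned example to remove an ambiguity in domain transfer. Goldwasser et al. (2023) give sample bounds for unsupervised translation of random languages, and note that these ignore computation. Their setting is the closest to ours. Modeling a language as a sparse set of meaningful messages goes back to Shannon (1949) and Hellman (1977).

A second line studies computation. Nuhn and Ney (2013) prove worst-case NP-hardness of bigram decipherment. Labels are known to shrink computational gaps in other problems. Zhang et al. (2014) study this for clustering by the cavity method, and Azar and Nadler (2024) give an algorithm and low-degree lower bounds for sparse Gaussian classification, with a region left open between them. We know of no earlier matching computational bounds on the paired data needed to learn a channel between sequences.

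Our tools come from several sources. Back-translation is due to Sennrich et al. (2016), and predicting one part of an example from another is the idea of co-training (Blum and Mitchell, 1998). Comparing a random code with independent inputs, after truncating a likelihood ratio, is the soft covering method (Wyner, 1975; Han and Verdú, 1993). The exponent in §D is the channel resolvability exponent, shown to be exact by Bastani Parizi et al. (2017). Those results concern one fixed channel, whereas we must control an unknown table against adaptive queries. High moments of pairwise correlations are used for statistical query bounds by Brennan et al. (2021).

## 5 DISCUSSION

For the languages studied here, identifiability and a time-local decoder do not make unpaired learning tractable. Within either access model, no initialization or optimizer moves the threshold, and plain back-translation already attains it for time-synchronous decoders. The threshold decreases with the entropy of the language, and it is polynomially smaller than the vocabulary.

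There are two main limitations. The lower bounds concern two access models, not all polynomial-time algorithms. Also, a random language has almost no short-range statistics beyond word frequencies. Real languages have more, and the cipher experiment of Mariooryad et al. shows that these can suffice without pairs. Our results give a mechanism for an abrupt cutoff like the one they observed, but do not predict its location in their data.

## A SEED TABLES: DETAILS

In this section we collect facts used by both bounds. Throughout, $\delta>0$ is chosen small in terms of the fixed parameters, and then $C_0$ is chosen large. Constants in $O(\delta T)$ depend only on $s$. Put $\Lambda=e^{\delta(T+1)}$.

Two positive arrays are *$\delta$-close* if all entrywise ratios lie in $[e^{-\delta},e^\delta]$. If two tables are $\delta$-close, their likelihoods $p(z\mid x)$ are $\delta T$-close, whatever $\Gamma$ is.

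Let $Q_b$ be the law of $y$ when the $u_t$ are independent with law $b$. With $\bar B=\sum_a\mu_aB_a$, we have $\mathbb E_xp_B(y\mid x)=Q_{\bar B}(y)$. Define
$$L_B(x,z)=\frac{p_B(z\mid x)}{Q_{\bar B}(z)},\qquad\rho_B=\mathbb E_x\sum_zp_B(z\mid x)\min\big(1,L_B(x,z)/M\big).$$

The *seed table* of a set $S$ of words has rows $\theta_a$ on $S$ and $q$ elsewhere. *Masking* a sentence replaces its words outside $S$ by a blank. The likelihood under the seed table depends only on the masked sentence.

**Lemma 1.** *Let $S$ be independent of $\theta$, with $\mu(S)\to s'$ and $|s'-s|\le\delta$. Let $B$ be its seed table. W.h.p. $\rho_B=e^{O(\delta T)}\rho(s)$, and the following event $\mathcal E$ holds: $\sum_{a\notin S}\mu_a\theta_a$ is $\delta$-close to $\mu(S^c)q$.*

*On $\mathcal E$, for a sentence with independent words, the joint laws of the masked sentence and $y$ under $\theta$ and under $B$ agree pointwise within a factor $\Lambda$.*

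*Proof.* Since $\sum_a\mu_a^2\to0$, Chebyshev's inequality shows that $\mu$-weighted averages of bounded functions of the rows concentrate. This gives $\mathcal E$, and $\bar B\to q$.

Partition the support of $\pi$ into finitely many cells of mutually $\delta$-close vectors, and ignore null cells. Label each word of $S$ by the cell of its row, and all other words by a blank. The labels have masses tending to $s'\pi(\text{cell})$ and $1-s'$. These are $O(\delta)$-close to the label probabilities in (4). Given the same label sequence, the two likelihoods of $z$ are $\delta T$-close. So are the marginals $Q_{\bar B}(z)$ and $Q_q(z)$. This proves the estimate for $\rho_B$.

For the last claim, fix the masked sentence and all the $u_t$. Each blank changes the probability by a factor at most $e^\delta$, and the other positions do not change it. Now apply $\Gamma$. ∎

**Lemma 2.** *Fix a positive table $B$, draw the language, and generate $z$ from $x^1$ using $B$. Then*
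$$\rho_B/2\le\mathbb Ew_1=\mathbb E\sum_jw_j^2\le8\rho_B.$$
*Moreover $\rho_B\ge1/(2M)$ and $\rho(s)\ge1/(2M)$.*

*Proof.* The equality follows from symmetry, because $w$ is the posterior of a uniformly chosen index. Put $L_j=L_B(x^j,z)$. Given $z$, the variables $L_2,\dots,L_M$ are independent with mean one, and independent of $L_1$. Jensen's inequality gives $\mathbb Ew_1\ge\mathbb E[L_1/(L_1+M)]\ge\rho_B/2$. Since $\mathbb E[1/L_1]=1$, it also gives $\rho_B\ge\mathbb E[1/(1+M/L_1)]\ge1/(1+M)$. The same argument applies to $\rho(s)$.

For the upper bound fix $z$, and put
$$\rho_z=\mathbb E[\min(1,L_1/M)\mid z]=\mathbb E[L_2\min(1,L_2/M)\mid z].$$
We show $\mathbb E[w_1\mid z]\le8\rho_z$, and may assume $\rho_z\le1/8$. Each $L_j1[L_j\le M]$ with $j\ge2$ has mean at least $7/8$ and second moment at most $M\rho_z$. By Chebyshev's inequality, $\sum_{j\ge2}L_j<M/4$ has probability at most $4\rho_z$. Otherwise $w_1\le4\min(1,L_1/M)$. ∎

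We now define the candidates. Take a finite subset $\mathcal N$ of the support of $\pi$ such that every point of the support is $\delta$-close to an element of $\mathcal N$. A *candidate* has rows in $\mathcal N$ for $a\le n^{s-\delta}$, and $q$ elsewhere. There are $\exp(O(n^{s-\delta}))$ candidates. Let $B^*$ be the seed table of $\{a\le n^{s-\delta}\}$. A candidate is *good* if it is $3\delta$-close to $B^*$. At least one is good.

**Lemma 3.** *From $\lfloor n^s\rfloor$ pairs we can find a good candidate w.h.p. Its loss is $(1-s)V+O(\delta)+o(1)$.*

*Proof.* By Chernoff bounds, every word $a$ begins at least $M\mu_a/2$ sentences, and then every $a\le n^{s-\delta}$ begins at least $n^{\delta/2}$ pairs. By Hoeffding's inequality, for all these words the empirical law of $u_0$ is $\delta$-close to $\theta_a$. Choose an element of $\mathcal N$ that is $2\delta$-close to this empirical law. The remaining words have mass $1-s+\delta+o(1)$ and average loss $V+o(1)$. ∎

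**Lemma 4.** *Fix $s_0\in[0,1)$. Suppose a list of $e^{O(T)}$ tables is determined by the language, at most $n^{s_0}$ pairs and independent randomness. W.h.p. every table in it has loss at least $(1-s_0)V-o(1)$.*

*Proof.* Fix a small $\delta'>0$. Remove the words $a\le\lceil n^{s_0+\delta'}\rceil$ and the words occurring in pairs. Since $T=n^{o(1)}$, the remaining words have mass $1-s_0-\delta'+o(1)$. Conditionally on the language and the pairs, their rows are independent with law $\pi$, and independent of the list.

For a fixed table, each remaining word contributes a term in $[0,2\mu_a]$ with mean at least $\mu_aV$. By Hoeffding's inequality, the sum falls $\delta'$ below its mean with probability at most $\exp(-\delta'^2n^{s_0+\delta'}/2)$. Take a union bound over the list, and let $\delta'\to0$. ∎

## B LOWER BOUNDS: DETAILS

### B.1 Truncation and overlap

Let $S$ consist of the words $a\le\lceil n^{s+\delta}\rceil$ and all words occurring in pairs. Then $\mu(S)\to s+\delta$ and $\sum_{a\notin S}\mu_a^2\le n^{-s-\delta}$. Let $B$ be the seed table of $S$, and write $Q=Q_{\bar B}$.

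Let $\mathcal F$ comprise the pairs, their indices in the language, the rows on $S$ and the learner's random seed. We condition on $\mathcal F$, and by Lemma 1 assume $\rho_B=e^{O(\delta T)}\rho(s)$. Call the sentences not used in pairs *free*. Given $\mathcal F$, the free sentences and the rows outside $S$ are independent and have their original laws.

Let $k$ be the least even integer above $n^{s+\delta/2}$, and put
$$r_0=\Lambda\rho_B/\eta,\qquad r=n^3\Lambda^2r_0.$$
Lemma 2 and $\eta\le1/2$ give $r_0\ge1/M$. Define the truncated decoder
$$v_{\theta,x}(y)=1_{\mathcal E}(\theta)\,p_\theta(y\mid x)\,1[L_B(x,z)\le M].$$
For signed measures on utterances, write $f\varphi=\sum_yf(y)\varphi(y)$ and $\langle f,g\rangle=\sum_yf(y)g(y)/Q(y)$. Then $|f\varphi|\le\|f\|(Q\varphi^2)^{1/2}$.

**Lemma 5.** *If $\theta'$ is a conditionally independent copy of $\theta$, then for large $n$*
$$\mathbb E_{\theta,\theta'}\big(\mathbb E_x\langle v_{\theta,x},v_{\theta',x}\rangle\big)^k\le2(Mr_0)^k.$$

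*Proof.* By Hoeffding's inequality, outside an event of probability $\exp(-\Omega(n^{s+\delta}))$,
$$\sum_{a\notin S}\mu_a\theta_a(u)\theta'_a(u')\le e^\delta\mu(S^c)q(u)q(u')\quad\text{for all }u,u'.\tag{6}$$
Expand both likelihoods as sums over pronunciation sequences. Fix the masked sentence, which determines the truncation, and sum over the words in its blanks. All terms are nonnegative, so (6) applies at each blank. Position $0$ contributes a factor at most $1/\eta$. Hence
$$\mathbb E_x\langle v_{\theta,x},v_{\theta',x}\rangle\le\frac\Lambda\eta\,\mathbb E_x\sum_zp_B(z\mid x)\,L_B\,1[L_B\le M]\le Mr_0.$$
On the exceptional event the left side is at most $\eta^{-(T+1)}$, because $p_\theta(y\mid x)\le\eta^{-(T+1)}Q(y)$. Since $kT=o(n^{s+\delta})$, that event contributes at most $1\le(Mr_0)^k$. ∎

### B.2 Few queries cannot detect the language

We first record an elementary inequality. For reals $\xi_j$, put $A=\sum_j\xi_j$ and $Z^2=\sum_j\xi_j^2$. Let $U$ be the sum of $\xi_{j_1}\cdots\xi_{j_k}$ over ordered tuples of distinct indices. Then
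$$A^k\le2U+(2kZ)^k.\tag{7}$$
To see this, use the classical expansion
$$U=\sum_{\tau}\operatorname{sgn}(\tau)\prod_{\text{cycles }c\text{ of }\tau}\ \sum_j\xi_j^{|c|},$$
where $\tau$ ranges over permutations of $k$ points. At most $k^d$ permutations move exactly $d$ points, and each contributes at most $Z^d|A|^{k-d}$ in absolute value. Therefore
$$|U-A^k|\le\sum_{d=2}^k(kZ)^d|A|^{k-d}\le\tfrac12\max(|A|,2kZ)^k.$$
This implies (7), since $k$ is even.

**Lemma 6.** *Let $\Phi$ be a family of at most $\exp(3n^s)$ queries determined by $\mathcal F$ and the language. W.h.p. every $\varphi\in\Phi$ satisfies*
$$|p_\theta\varphi-Q_{\bar\theta}\varphi|\le\sqrt{r\,Q_{\bar\theta}\varphi^2}+r.\tag{8}$$

*Proof.* We first find one property of the language that controls every query. Put $\bar v=\mathbb E_xv_{\theta,x}$, so that $\bar v\le\Lambda Q$ by Lemma 1. For free $j$ put $d_j=v_{\theta,x^j}-\bar v$, and define
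$$D=M^{-k}\sum_{j_1,\dots,j_k\text{ distinct and free}}\mathbb E_\theta\,[d_{j_1}\otimes\cdots\otimes d_{j_k}].$$
Each summand has mean zero in each of its sentences. Summands with different index sets are therefore orthogonal in expectation over the language. At most $M^kk!$ ordered pairs of summands have the same index set.

Centering in each sentence is an orthogonal projection. So the expected squared norm of one summand is at most that of $\mathbb E_\theta\bigotimes_iv_{\theta,x^{j_i}}$, which is the quantity bounded in Lemma 5. By Cauchy–Schwarz,
$$\mathbb E\|D\|^2\le2\,k!\,r_0^k.$$
Thus $\|D\|\le(2kr_0)^{k/2}$ w.h.p. Fix such a language.

We next bound moments over $\theta$, writing $\|\cdot\|_k$ for the $L^k$ norm. For any query $\varphi$, put
$$X_\varphi=\frac1M\sum_{j\text{ free}}d_j\varphi,\qquad f=\frac1M\sum_{j\text{ free}}v_{\theta,x^j},\qquad\alpha=\|f\varphi^2\|_k,\qquad\beta=\Lambda Q\varphi^2.$$
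Apply (7) with $\xi_j=d_j\varphi$. We have
$$\mathbb E_\theta U=M^kD\varphi^{\otimes k}\le M^k\|D\|(Q\varphi^2)^{k/2}.$$
The measures $v_{\theta,x}$ and $\bar v$ have mass at most one, so $Z^2\le2M(f\varphi^2+\beta)$. Taking $k$-th roots and using $1/M\le r_0$ and $k\le n$ gives
$$\|X_\varphi\|_k\le2\sqrt{kr_0\beta}+2k\sqrt{2r_0(\alpha+\beta)}\le\sqrt{r_1(\alpha+\beta)},\qquad r_1=25n^2r_0.$$

Because $\varphi^4\le\varphi^2$, the same right side bounds $\|X_{\varphi^2}\|_k$. Also $0\le f\varphi^2\le X_{\varphi^2}+\beta$. Hence $\alpha+\beta\le2\beta+\sqrt{r_1(\alpha+\beta)}$, which implies $\alpha+\beta\le4\beta+r_1$. We conclude that
$$\|X_\varphi\|_k\le2\sqrt{r_1\Lambda Q\varphi^2}+r_1.$$
By Markov's inequality, $|X_\varphi|$ is at most $e$ times this bound for all $\varphi\in\Phi$, except with probability $\exp(3n^s-k)\to0$.

Finally we undo the truncation. On $\mathcal E$, Lemma 1 shows that it removes mass at most $\Lambda\rho_B\le r_0$ from $Q_{\bar\theta}$. By Markov's inequality over the language, w.h.p. it removes at most $nr_0$ from the free part of $p_\theta$. The sentences used in pairs have mass at most $n/M\le nr_0$. Therefore
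$$|p_\theta\varphi-Q_{\bar\theta}\varphi|\le|X_\varphi|+4nr_0.$$
Since $Q\le\Lambda Q_{\bar\theta}$ on $\mathcal E$, this gives (8) for large $n$. ∎

### B.3 Proof of Theorem 1(a)

We have $r\le n^3e^{O(\delta T)}\rho(s)/\eta$. So small $\delta$ and large $C_0$ ensure $r\le1/(16N)$.

Since $\|Q_b-Q_{b'}\|_1\le(T+1)\|b-b'\|_1$, there is a grid $\mathcal G$ of $e^{O(T)}$ probability vectors that always contains a point $b(\theta)$ with
$$\|Q_{b(\theta)}-Q_{\bar\theta}\|_1\le1/M.$$
For each $b\in\mathcal G$, run the learner with each query $\varphi$ answered by $Q_b\varphi$. Let $\Phi$ contain $\psi=(\varphi-Q_b\varphi)/2$ and $\psi^2$ for all queries in all these runs. Lemma 6 applies to $\Phi$.

We claim that on its event, every answer in the run $b=b(\theta)$ is valid. Applying (8) to $\psi^2$, and using $\psi^4\le\psi^2$, gives $Q_{\bar\theta}\psi^2\le2p_\theta\psi^2+3r$. Also $|Q_{\bar\theta}\psi|\le1/M\le r$. Applying (8) to $\psi$ now gives
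$$|p_\theta\psi|\le\sqrt{2r\,p_\theta\psi^2}+4r\le\sqrt{2r\operatorname{Var}\psi}+\sqrt{2r}\,|p_\theta\psi|+4r.$$
As $\sqrt{2r}\le1/2$, we obtain
$$|p_\theta\varphi-Q_b\varphi|=2|p_\theta\psi|\le\sqrt{8r\operatorname{Var}\varphi}+16r,$$
which is within the tolerance (2).

Use these answers on the event of Lemma 6, and exact answers otherwise. W.h.p. the output then belongs to a list indexed by $\mathcal G$, and Lemma 4 finishes the proof. ∎

### B.4 Proof of Theorem 3

The hypothesis and $\rho(s)\ge1/(2M)$ give $(N+n)^2=o(M)$. So w.h.p. all paired and unpaired utterances come from distinct indices. Condition on such indices, and call the sentences behind the unpaired utterances *transcripts*.

Implement each call as a race, returning the sentence that maximizes $g(x^j)/E_j$ for fresh unit exponential variables $E_j$. In the *null run* the transcripts do not compete. The real and null runs agree unless some transcript would beat a winner of the null run.

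Fix one transcript. In the null run the other utterances are, given $\theta$, independent samples of $Q_{\bar\theta}$, independent of the competing sentences. Replacing them by samples of $Q_{b(\theta)}$ changes probabilities by at most $N/M$.

For $b\in\mathcal G$, consider the null run in which the chosen utterance is $y$ and the others are drawn from $Q_b$. Let $F_b(x,y)$ be the probability, given $\mathcal F$, that an extra sentence $x$ would beat some winner. This function does not depend on the rows outside $S$.

If a random extra sentence is allowed to compete, it wins some race exactly when it would beat a winner of the null run. It is exchangeable with at least $M/2$ other sentences, and at most $J$ sentences ever win. Hence $\mathbb E_xF_b(x,y)\le2J/M$ for every $y$.

Put $Y_b=\mathbb E_x\sum_yv_{\theta,x}(y)F_b(x,y)$. Apply Cauchy–Schwarz in the $k$-th tensor power of the inner product $\mathbb E_x\langle\cdot,\cdot\rangle$. With Lemma 5 and $F_b^2\le F_b$, this gives
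$$\mathbb E_\theta Y_b^k\le\big(2(Mr_0)^k\big)^{1/2}(2J/M)^{k/2}.$$
Since $\log|\mathcal G|=o(k)$, it follows that $\mathbb E_\theta\max_bY_b\le2\sqrt{Jr_0}$. Truncation removes mass at most $r_0$ on $\mathcal E$. Summing over transcripts, the probability that $\mathcal E$ holds and the two runs differ is at most
$$N\big(N/M+r_0+2\sqrt{Jr_0}\big).$$
This tends to zero, because $r_0\le e^{\varepsilon T/2}\rho(s)$ for small $\delta$.

Finally, replace all utterances in the null run by samples of $Q_{b(\theta)}$, at a cost of $N/M$. The output then belongs to a list indexed by $\mathcal G$, and Lemma 4 applies. ∎

## C RECOVERY: DETAILS

In this section we analyze the estimator of §2.3. Put $\Delta_a=\theta_a-\bar\theta$. For a table $B$ with weights (3), define
$$K_{jl}=\sum_zp_\theta(z\mid x^l)w_j(z),\qquad\kappa_B=\frac1M\sum_jK_{jj},\qquad\chi_B=\sum_zp_\theta(z)\sum_jw_j(z)^2.$$
Thus $\kappa_B$ is the true accuracy of back-translation with $B$. Jensen's inequality gives $\sum_{j,l}K_{jl}^2\le M\chi_B$. Put $\tau_B=\sqrt{(\chi_B+1/N)/N}$.

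The next lemma shows that every candidate, good or not, estimates a nonnegative multiple of $\Delta$.

**Lemma 7.** *If $N\le M$, then w.h.p., for all candidates and all valid answers,*
$$\|\hat\Delta^B-\kappa_B\Delta\|\le n^4\tau_B,\qquad\max_u|\hat b(u)-\bar\theta(u)|\le2n/\sqrt N.$$

*Proof.* Condition on $\theta$ and on all words of the language except the first word of each sentence. This fixes $w$, $K$ and the law of $z$. For given $a,u$ put
$$\zeta_j=1[x^j_0=a]-\mu_a,\qquad\omega_j=\Delta_{x_0^j}(u).$$
The pairs $(\zeta_j,\omega_j)$ are independent. Both entries are centered and bounded by one, and $\mathbb E\zeta_j\omega_j=\mu_a\Delta_a(u)$. Chebyshev's inequality gives $|M^{-1}\sum_j\omega_j|\le n/\sqrt M$ for all $u$ w.h.p. Together with (2), this proves the bound on $\hat b$.

The exact mean of the query (5) is
$$\frac1M\sum_{j,l}K_{jl}\zeta_j\omega_l+\big(\bar\theta(u)-\hat b(u)\big)\,p_\theta f_a.\tag{9}$$
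We use the inequality $\|\sum_jd_j\|_p^2\le(p-1)\sum_j\|d_j\|_p^2$, valid for martingale differences and $p\ge2$ (Rio, 2009). Take $p=n^2$. The double sum in (9) has mean $M\kappa_B\mu_a\Delta_a(u)$ and martingale differences
$$K_{jj}(\zeta_j\omega_j-\mathbb E\zeta_j\omega_j)+\zeta_j\sum_{l<j}K_{jl}\omega_l+\omega_j\sum_{l<j}K_{lj}\zeta_l.$$
Apply the inequality to the inner sums and then to the outer one. This bounds the $L^p$ norm of the centered double sum by $\sqrt3\,p\sqrt{M\chi_B}$.

The same inequality gives $\|f_a(z)\|_{2p}^2\le2p\sum_jw_j(z)^2$ for each $z$. By Minkowski's inequality, $\|p_\theta f_a^2\|_p\le2p\chi_B$.

Markov's inequality now shows that, except with probability $2e^{-n^2}$,
$$\Big|\frac1M\sum_{j,l}K_{jl}\zeta_j\omega_l-\kappa_B\mu_a\Delta_a(u)\Big|\le5n^2\sqrt{\chi_B/M},\qquad p_\theta f_a^2\le6n^2\chi_B.$$
A union bound covers all $B,a,u$. The second estimate controls both the last term of (9) and the variance in (2). Each answer is therefore $\kappa_B\mu_a\Delta_a(u)+O(n^2\tau_B)$. Dividing by $\mu_a\ge1/(nH_n)$ and summing squares gives total error $O(n^{7/2}\tau_B\log n)$. ∎

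**Lemma 8.** *Under the hypothesis of Theorem 1(b), w.h.p. every good candidate has $\kappa_B\ge n^5\tau_B$.*

*Proof.* Condition on a table $\theta$ satisfying the conclusions of Lemma 1 for $B^*$. The weights of $B^*$ depend only on masked sentences, so Lemmas 1 and 2 give $\mathbb E\chi_{B^*}\le8\Lambda\rho_{B^*}$. Hence $\chi_{B^*}\le8n\Lambda\rho_{B^*}$ w.h.p.

Write $L_j=L_{B^*}(x^j,z)$ and $L_{-j}=\sum_{l\ne j}L_l$. Considering separately $L_{-j}\le nM$ and $L_{-j}>nM$, we see that
$$w_j\ge\frac1{2n}\min(1,L_j/M)\Big(1-\frac{L_{-j}}{nM}\Big).$$
Averaging over $j$ and $z\sim p_\theta(\cdot\mid x^j)$ gives $2n\kappa_{B^*}\ge Y_1-Y_2$, with one term for each part of the last factor.

Here $Y_1$ is an average of $M$ independent variables in $[0,1]$, with mean $\rho'\ge\rho_{B^*}/\Lambda$. Also $Y_2\ge0$ and $\mathbb EY_2\le\rho'/n$, because $L_{-j}$ has conditional mean $M-1$. For small $\delta$ we have $M\rho'\ge N\rho'\to\infty$. The inequalities of Chebyshev and Markov give $\kappa_{B^*}\ge\rho'/(4n)$ w.h.p.

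Replacing $B^*$ by a good candidate changes every weight by a factor at most $e^{6\delta T}$. Using Lemma 1 and $1/N\le\rho(s)$, we obtain
$$\frac{\kappa_B^2}{\tau_B^2}\ge\frac{N\rho(s)\,e^{-O(\delta T)}}{144\,n^3}\ge n^{10}$$
for small $\delta$ and large $C_0$. ∎

*Proof of Theorem 1(b).* The candidates tried include a good one, by Lemma 3 or by enumeration. Enumeration takes $O(n)\exp(O(n^{s-\delta}))\le\exp(n^s)$ queries.

By (2), $|\hat\chi_B-\chi_B|\le\chi_B/2+3/(2N)$. So $\hat\chi_B+2/N$ is within a constant factor of $\chi_B+1/N$, and step 3 maximizes $\|\hat\Delta^B\|/\tau_B$ up to a constant factor.

The law of large numbers gives $\|\Delta\|^2=(1+o(1))nV$. By Lemmas 7 and 8, a good candidate has $\|\hat\Delta^B\|/\tau_B=\Omega(n^{11/2})$. Hence so does the selected one. Applying Lemma 7 to the selected candidate gives
$$\Big\|\frac{\hat\Delta^B}{\|\hat\Delta^B\|}-\frac{\Delta}{\|\Delta\|}\Big\|=O(n^{-3/2}).$$
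Finally, a good candidate has $1\ge\kappa_B\ge n^5\tau_B\ge n^5/N$, so Lemma 7 gives $\hat b-\bar\theta=o(1)$. Every output row is therefore $\bar\theta+\Delta_a+o(1)=\theta_a+o(1)$, uniformly in $a$. ∎

## D WORKED EXAMPLE: DETAILS

In this section we prove Theorem 2. When $\Gamma$ is the identity, the variable $Y=\log L-hT$ from (4) is a sum of $T$ bounded, independent, identically distributed terms. It satisfies
$$\mathbb Ee^{\lambda Y}=\big(e^{-\lambda h}(1-s+sG(\lambda))\big)^T.$$
We claim that
$$\rho(s)=e^{-T\Psi(s)+o(T)},\qquad\Psi(s)=\max_{0\le\lambda\le1}\big[\lambda h-\log(1-s+sG(\lambda))\big].\tag{10}$$
Up to a factor two, $\rho(s)$ equals $\mathbb E\min(1,e^Y)$. The upper bound follows from $\min(1,e^Y)\le e^{\lambda Y}$.

For the lower bound, tilt the law by $e^{\lambda Y}$ at the maximizing $\lambda$. This gives
$$\mathbb E\min(1,e^Y)=e^{-T\Psi(s)}\,\mathbb E_\lambda\min\big(e^{-\lambda Y},e^{(1-\lambda)Y}\big).$$
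By optimality, the tilted mean of $Y$ is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case Chebyshev's inequality shows that the last expectation is at least $e^{-O(\sqrt T)}$. This proves (10).

*Part (c).* Solving for $s$ in (10) shows that $\Psi(s)>\nu$ when $s<\sigma(\nu)$, and $\Psi(s)<\nu$ when $s>\sigma(\nu)$. Apply Theorem 1.

*Part (a).* The bracket in (10) vanishes at $\lambda=0$, with derivative $h-sI>0$. So $\Psi(s)>0$, and Theorem 1(a) applies with $c=\Psi(s)/2$.

*Part (b).* Choose $\delta$ with $(s-\delta)I>h+8\delta$, and use the notation of the proof of Lemma 8. Given $\theta$, when $z$ is spoken from $x^j$, the variable $\log L_j$ is a sum of $T$ bounded independent terms. Their common mean tends in probability to $(s-\delta)I$. So $L_j\ge e^{(h+7\delta)T}$ w.h.p.

The weights of every good candidate satisfy
$$1-w_j\le\min\big(1,e^{6\delta T}L_{-j}/L_j\big).$$
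Since $L_{-j}$ has conditional mean $M-1$, the right side has expectation $o(1)$. Thus w.h.p. every good candidate has $\kappa_B=1-o(1)$.

With pairs, take the candidate from Lemma 3 and back-translate $\lceil n\log n\rceil$ utterances. All but an $o(1)$ fraction of the transcripts are correct. The empirical joint law of the first transcribed word and $u_0$ is then within
$$o(1)+O\big(\sqrt{m/\log n}+\sqrt{n/M}\big)$$
of $\mu_a\theta_a(u)$ in expected $\ell_1$ distance. Its conditional laws, with $q$ used for unseen words, form a table with loss $o(1)$ w.h.p.

Without pairs, take $N=n^{11}$, which is at most $M$ for large $C_0$. Since $\tau_B\le\sqrt{2/N}$, every good candidate has $\kappa_B\ge n^5\tau_B$, and the proof of Theorem 1(b) applies. The queries come in two nonadaptive rounds, so $O(Nn^s)=O(n^{12})$ utterances answer them w.h.p. ∎
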